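# Tight Graph-based Complexity for Plug-in Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to evaluate a causal estimand on the empirical distribution of $t$ samples over $n$ variables. Dechter, Raichev, Tian and Ihler bound the exponent of $t$ by the sum of the hypertree widths of the estimand's $l$ nested levels. For arbitrary estimands we replace this sum by a maximum of fractional widths, which is smaller by at least $l-1$. For the estimands of the ID algorithm we characterize the optimal exponent. All nested ratios can be evaluated in $O(n^3t)$ operations, leaving one sum-product over a hypergraph $H$ that is read off the causal diagram. Conversely, for every diagram and identifiable query, evaluating the ID estimand to inverse-polynomial relative error is as hard as counting the tuples of a join over $H$, up to polylogarithmic factors. This equivalence needs no complexity hypothesis. Finally, additive error $\varepsilon$ is achievable in time nearly linear in $t+\varepsilon^{-2}$, whatever the width.

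## 1 Introduction

An identifiable causal effect is usually estimated in two stages. An identification algorithm turns the causal diagram into an *estimand*, a formula in the observational distribution. The formula is then evaluated on data, most simply by substituting empirical frequencies for its probabilities. A term of the estimand may mention all $n$ variables, but its empirical table has at most $t$ nonzero entries.

Dechter et al. (2025) exploit this sparsity. They arrange an estimand as a hierarchy of $l$ sum-products, each a denominator in the next, and prove the bound $O(n\,t^{hw_1+\dots+hw_l})$, where $hw_i$ is the hypertree width of level $i$. This exponent is at least the depth, which can be linear in $n$ for outputs of the ID algorithm (Lodato et al., 2026). We know of no later improvement and no matching lower bound.

We prove four results.

1. For any estimand, the exponent is at most a maximum of fractional widths. This maximum never exceeds $\sum_i hw_i-(l-1)$ (Theorem 3).
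2. For ID estimands, the nested ratios cost only linear time. The exponent is at most the fractional hypertree width of a single hypergraph $H$, regardless of depth (Theorem 4).
3. For ID estimands with trivial summations removed, additive approximation requires no bound on the width (Theorem 5).
4. For each ID estimand, the optimal exponent *equals* the optimal exponent of join counting over $H$ (Theorem 6).

The last result is the main technical contribution. The factors of an estimand are nested ratios of counts from one common data set, so a reduction cannot choose them freely. We construct data sets that carry arbitrary signs which none of these ratios can detect, and we use the signs to cancel the factors.

Our proofs draw on several lines of work. Theorem 3 extends fractional covers (Grohe and Marx, 2014) and the indicator projections of Abo Khamis et al. (2016) across divisions. Linear-time evaluation under a *guard* is a familiar idea in logic and databases (Andréka et al., 1998; Lanzinger et al., 2024), as is its link to color refinement (Scheidt and Schweikardt, 2024). Our signs adapt the parity construction of Cai et al. (1992), which Curticapean (2024) used for counting reductions.

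In causal inference, Shpitser et al. (2011) give a variable elimination form of ID, and Bhattacharya et al. (2022) express identified effects by reweighting. Lodato et al. (2026) describe the syntax of ID outputs. Bhattacharyya et al. (2021) and Rahman et al. (2024) sample from learned interventional distributions. Theorem 5 applies the same forward sampling idea to the empirical plug-in itself.

## 2 Background

**Causal diagrams.** Let $G$ be an acyclic diagram with directed and bidirected edges over the observed variables $V$. We number the variables $1,\dots,n$ in a topological order and write $A_{\le i}=\{h\in A:h\le i\}$, and similarly $A_{<i}$ and $A_{>i}$. A *c-component* is a connected component under the bidirected edges. Each variable counts as its own ancestor. The data set $\mathcal D$ is a list of $t\ge2$ rows, and $d_U$ denotes the restriction of row $d$ to the variables $U$.

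**Definition 1 (plug-in value).** An *expression* is built from terms $P(A\mid B)$ and the constant term $1$ by products, ratios and summations over free variables. Its *scope* is its set of free variables. Its *plug-in value* is obtained by setting $P(a\mid b)=\#(a,b)/\#(b)$, where $\#$ counts rows. A quotient by zero is zero.

The last convention corresponds to storing only nonzero entries, as in Dechter et al. (2025). Some free variables of an estimand are *fixed* to given values, and the output is a table over the others.

Except in Section 4 and its applications, arithmetic operations have unit cost. The values in each column are coded by integers of size $O(t)$. The notation $O^*$ hides factors polynomial in $\log t$ and the length of the expression. For ID estimands it hides only factors polynomial in $\log t$ and $n$.

**The ID estimand.** We recall the output of ID (Tian, 2002; Shpitser and Pearl, 2006) for an identifiable query $P(Y\mid do(X))$. We assume that $X$ contains an ancestor of $Y$, since otherwise the output is the single term $P(Y)$. Let $Y^*$ be the set of ancestors of $Y$ in $G[V\setminus X]$. Let $S_1,\dots,S_m$ be the c-components of $G[Y^*]$, and put $W=Y^*\setminus Y$. The estimand is

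$$E=\sum_W\prod_{j=1}^m K_j. \tag{1}$$

The factor for a component $S$ is built in rounds, starting from $T=V$ and $L_i=P(V_{\le i})$. In each round, $A$ is the set of ancestors of $S$ in $G[T]$, and $T'$ is the c-component of $G[A]$ containing $S$. The round forms

$$M_i=\sum_{T_{<i}\setminus A}L_i\qquad(i\in A), \tag{2}$$

$$L'_i=\prod_{h\in T'_{\le i}}\frac{M_h}{M_{h^-}}\qquad(i\in T'). \tag{3}$$

Here $h^-$ is the predecessor of $h$ in $A$, and $M_{h^-}=1$ if there is none. The round then replaces $(T,L)$ by $(T',L')$. Identifiability guarantees that $T=S$ after at most $n$ rounds, and the factor is then $L_{\max S}$.

We call this the *pruned* form, because trailing conditionals that sum to one have been removed. The *unpruned* form replaces (2) by $M_i=\sum_{T\setminus A_{\le i}}L_{\max T}$. The two agree on positive distributions but may differ on sparse data. The Chain, Cone-cloud and Napkin estimands printed by Dechter et al. are pruned forms, up to cancellation of adjacent ratios. All our results on ID except Theorem 5 cover both forms. Unless stated otherwise, all free variables of (1) are fixed.

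### 2.1 Graph concepts

**Definition 2 (decompositions and widths).** A *tree decomposition* of a hypergraph is a tree of vertex sets, called *clusters*, such that every edge lies in a cluster and the clusters containing any given vertex form a subtree. The *fractional cover number* $\rho(B)$ of a vertex set $B$ is the least total nonnegative weight on the edges that gives each vertex of $B$ weight at least one. Minimizing the largest cover number of a cluster gives the *fractional hypertree width* $fhw$. Minimizing the largest cluster size minus one gives the *treewidth* $tw$.

We take all cover widths to be at least one. A hypergraph is *acyclic* if it has a tree decomposition whose clusters are edges. The *join* of a family of relations is the set of assignments whose restrictions belong to all of them.

**Theorem 1 (join bound; Atserias et al., 2013; Ngo et al., 2018).** Suppose that relations with at most $t$ tuples each have scopes whose union is $B$. Their join has at most $t^{\rho(B)}$ tuples. It can be listed in time $t^{\rho(B)}$ times a polynomial in $\log t$, $|B|$ and the number of relations.

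### 2.2 Complexity of sum-product hierarchies

**Definition 3 (hierarchy).** Renaming bound variables apart and moving sums outward puts an estimand in the form $E=E_l$, where

$$E_1=\sum_{Z_1}\prod(\text{terms}),\qquad E_i=\sum_{Z_i}\frac1{E_{i-1}}\prod(\text{terms}).$$

Fixed variables are substituted and dropped from the scopes. A *decomposition of level $i$* is a tree decomposition in which the scope of each factor, and the scope of $E_i$, lies in a cluster. It has width $hw_i$ if every cluster is covered by the scopes of at most $hw_i$ factors of that level. It is *term-covered* if these covers can avoid the factor $1/E_{i-1}$.

The condition on the scope of $E_i$ is implicit in Dechter et al., whose proof bounds the size of a level's output by the size of a cluster table.

**Theorem 2 (Dechter et al., 2025).** Given hypertree decompositions of the levels, the plug-in value can be computed in time and space $O(n\,t^{\sum_i hw_i})$, ignoring logarithmic factors.

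They also give a bound exponential in the largest treewidth of a level. They further note that the sum can be replaced by a maximum when each reciprocal occupies a cluster of its own.

## 3 Evaluating Causal Effect Estimands

### 3.1 Arbitrary estimands

Zero is absorbing for both products and ratios. A term therefore restricts the relevant assignments at every level, including levels other than its own. Let $\rho_i$ be the largest fractional cover number of a cluster of level $i$, where the available edges are the scopes of *all terms of $E$*.

**Theorem 3 (complexity of a hierarchy).** Given decompositions of the levels, the plug-in value can be computed in time and space $O^*(t^{\max_i\rho_i})$. Moreover,

$$\max_i\rho_i\le 1+\sum_{i=1}^l(hw_i-1), \tag{4}$$

and $\max_i\rho_i\le\max_i hw_i$ for term-covered decompositions. For every sequence of widths, some expression has an output of size $t^{1+\sum_i(hw_i-1)}$.

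**Proof.** Root each decomposition at a cluster containing the scope of its level. Assign each factor to a cluster containing its scope. By distributivity, we can rebracket the level along the tree: each cluster multiplies its factors and its children's results, and sums out the bound variables that occur in no higher cluster. Now the scope of every subexpression lies in a cluster.

For a set $B$, let $J(B)$ consist of the assignments to $B$ that agree, on the common variables, with some nonzero entry of each term of $E$. This is a join of projections of the term tables. By Theorem 1, it can be listed within the stated bound whenever $B$ lies in a cluster.

A product or ratio is nonzero only if both operands are, and a sum is nonzero only if some summand is. By induction:

$(*)$ If a subexpression is nonzero at $b$, then $b$ agrees with a nonzero entry of each term inside that subexpression.

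We compute each subexpression with scope $B$ on $J(B)$, from the leaves upward. Products and ratios need only lookups, since restricting a member of $J(B)$ to $B'\subseteq B$ gives a member of $J(B')$.

Consider a sum $\sum_Z E'$, an assignment $b\in J(B)$, and a nonzero summand $E'(b,z)$. The terms inside $E'$ agree with $(b,z)$ by $(*)$. The terms outside do not mention $Z$, so they agree with it because $b\in J(B)$. Hence $(b,z)\in J(B\cup Z)$, and one scan of this set computes the sum. At the root, $(*)$ shows that we have found every nonzero entry.

Next we compare widths. For term-covered decompositions, $\rho_i\le hw_i$ by definition. In general $\rho_1\le hw_1$. The scope of $1/E_{i-1}$ lies in a cluster of level $i-1$, so in any cover it can be replaced by terms of total weight at most $\rho_{i-1}$. Thus $\rho_i\le hw_i-1+\rho_{i-1}$, which gives (4).

For the last claim, let $E_1$ be a product of $hw_1$ one-variable marginals. Let $E_i$ be a product of $hw_i-1$ further marginals divided by $E_{i-1}$, with all variables distinct and unfixed. Take the rows $(a,\dots,a)$ for $a=1,\dots,t$. Then all $t^{1+\sum_i(hw_i-1)}$ output entries are nonzero. ∎

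Additive growth is thus unavoidable for unrestricted expressions. We show next that it does not arise for ID.

### 3.2 Estimands of the ID algorithm

**Example 1.** The Napkin estimand is

$$\frac{\sum_w P(x,y\mid r,w)P(w)}{\sum_w P(x\mid r,w)P(w)}.$$

Its numerator is positive exactly when $(x,y,r)$ occurs in a row. The same row contains $(x,r)$, so it makes the denominator positive. Each subexpression can therefore be stored as one number per row.

**Definition 4 (guarded expression).** Terms are *guarded*. If $K$ is guarded, so is $\sum_ZK$. If $K$ and $K'$ are guarded and the scope of $K$ contains that of $K'$, then $KK'$ and $K/K'$ are guarded. A *guarded product* is an expression $\sum_W\prod_jK_j$ in which every $K_j$ is guarded.

In this definition the variables are the columns of $\mathcal D$, without renaming, and scopes include fixed variables. An inner summation binds its variables locally.

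For a vector $\phi$ indexed by the rows and a set $U\subseteq V$, define

$$(\Gamma_U\phi)(d)=\sum_{d':\,d'_U=d_U}\phi(d').$$

The *row vector* of an expression $K$ with scope $F$ is $[K](d)=K(d_F)$.

**Lemma 1 (row representation).** A guarded expression with scope $F$ is positive on $\{d_F:d\in\mathcal D\}$ and zero elsewhere. Products and ratios act entrywise on row vectors. For guarded $K$ with scope $F$,

$$[P(A\mid B)]=\frac{\Gamma_{A\cup B}\mathbf 1}{\Gamma_B\mathbf 1},\qquad \Big[\sum_ZK\Big]=\Gamma_{F\setminus Z}\Big(\frac{[K]}{\Gamma_F\mathbf 1}\Big). \tag{5}$$

**Proof.** The first claim holds for terms. A summation projects the support, so it preserves the claim. For $KK'$ and $K/K'$, an assignment that matches a row on the scope of $K$ also matches it on the scope of $K'$, so both operands are positive. On any other assignment $K$ is zero.

The entrywise rule and the first formula follow from the definitions. In the second formula, a nonzero summand $K(d'_F)$ is represented by exactly $(\Gamma_F\mathbf 1)(d')$ rows, so it is counted once in total. ∎

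**Definition 5 (factor hypergraph).** The *factor hypergraph* $H$ of a guarded product has vertex set $W$ and one edge $F_j\cap W$ for each $j$, where $F_j$ is the scope of $K_j$.

**Lemma 2 (ID estimands are guarded products).** In both forms of (1), every $K_j$ is guarded. Its scope $F_j$ is obtained from $V$ by deleting the sets $T\setminus A$ of all its rounds. Given these sets, $[K_j]$ can be computed in $O(n^2t)$ operations and $O(nt)$ space.

**Proof.** Let $F$ be the set of variables not yet deleted. The first round deletes all non-ancestors of $S$, so afterwards $F\subseteq V_{\le\max S}$. In every round, $\max A=\max S\in T'$.

In the pruned form, induction on (2) and (3) shows that $L_i$ and $M_i$ have scope $F_{\le i}$ when they are formed. In the unpruned form, $L_{\max T}$ has scope $F$ and $M_i$ has scope $F\setminus A_{>i}$. In both cases the scopes of the $M_i$ increase with $i$, and the last one is $F$. Hence all ratios and products in (3) are guarded, and $L'_{\max S}$ has scope $F$.

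If we share the partial products in (3), a round consists of $O(n)$ vector operations. The sets $U$ that it needs in (5) belong to two chains: the scopes of the $L_i$ and the scopes of the $M_i$. The row partitions for a whole chain take $O(nt)$ time, by bucket refinement on one column at a time. Given the partition, applying $\Gamma_U$ takes $O(t)$ time. A round therefore costs $O(nt)$, as does the initialization, and only the current round is stored. ∎

Thus $H$ is determined by $G$, $X$ and $Y$ through ancestor and c-component computations. It depends neither on the topological order nor on pruning.

> **Algorithm 1: Plug-in by Row Vectors**
>
> **Input:** a diagram $G$, an identifiable query, data $\mathcal D$, and values for the free variables.
> **Output:** the plug-in value of (1).
>
> 1. Compute the components $S_j$, their rounds and their scopes $F_j$ from $G$.
> 2. Compute each $[K_j]$ by (2), (3) and (5).
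> 3. For each $j$, keep the rows that match the given values on $F_j\setminus W$. Form the table $f_j$ with $f_j(d_{F_j\cap W})=[K_j](d)$ on these rows and zero elsewhere.
> 4. Return $\sum_W\prod_jf_j$.

**Theorem 4 (soundness and complexity).** Algorithm 1 returns the plug-in value. Step 1 takes time polynomial in $n$, and Steps 2 and 3 take $O(n^3t)$ operations. Given a decomposition of $H$ attaining the relevant width, the total cost is bounded by each of

$$O^*\big(t^{fhw(H)}\big)\qquad\text{and}\qquad O^*\big(t+k^{tw(H)+1}\big),$$

where $k$ is the largest domain size. For any decomposition of the top level of the estimand's hierarchy, $fhw(H)\le\rho_l$, and $tw(H)$ is at most the treewidth of that decomposition.

**Proof.** By Lemmas 1 and 2, $f_j$ is exactly $K_j$ with the given values substituted. The same lemmas give the cost of Step 2, since $m\le n$. Step 3 needs one radix sort per factor.

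Step 4 is a single sum-product over $H$ whose tables have at most $t$ nonzero entries. The proof of Theorem 3 uses no other property of the terms, so it gives the first bound. Listing all assignments to each cluster gives the second.

For the comparison, induction on Definition 4 shows that $K_j$ has a term outside all denominators whose scope contains $F_j$. This term lies in the top level of the hierarchy. Intersecting the top-level clusters with $W$ therefore gives a tree decomposition of $H$. After renaming, every term of $K_j$, at any level, meets $W$ only inside $F_j$. Moving its weight to the edge $F_j\cap W$ turns a fractional cover by terms into a fractional cover in $H$. ∎

Steps 1 and 2 do not use the given values. If some free variables are left unfixed, the same row vectors reduce the task to one sum-product with output variables, to which Theorem 3 applies with $l=1$.

### 3.3 Additive error

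Sampling noise in the data is typically of order at least $t^{-1/2}$. At that precision the width can be dispensed with.

**Theorem 5 (complexity of additive approximation).** Let $E$ be a pruned ID estimand, with the variables outside $Y^*$ fixed, and let $0<\varepsilon,\delta<1$. After Step 1, a randomized algorithm using

$$O\big(n^3t+n^2\varepsilon^{-2}\log(2/\delta)\log t\big)$$

operations and uniform random draws returns a sparse table $\widetilde E$. With probability at least $1-\delta$, we have $|\widetilde E(y)-E(y)|\le\varepsilon$ for all $y$ simultaneously.

**Proof.** We claim that every round preserves the pointwise inequalities

$$\sum_{v_i}L_i\le L_p\qquad(i\in T), \tag{6}$$

where $p$ is the predecessor of $i$ in $T$, and $L_p=1$ if there is none. Initially they hold with equality.

Take $i\in A$. The members of $T$ strictly between $i^-$ and $i$ lie outside $A$. Applying (6) to $i$ and then to these members, in decreasing order, gives

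$$\sum_{v_i}M_i\le\sum_{T_{<i^-}\setminus A}L_{i^-}=M_{i^-}.$$

For the first member of $A$, the same argument gives the bound $1$. Hence $\kappa_i=M_i/M_{i^-}$ satisfies $\sum_{v_i}\kappa_i\le1$ and depends only on variables up to $i$. By (3), this proves (6) for $L'$.

The last round writes $K_j=\prod_{i\in S_j}\kappa_i$. Visit the variables of $Y^*$ in increasing order. Draw $v_i$ with probability $\kappa_i$, evaluated at the earlier draws and the fixed values, and abort with the remaining probability. Such a run finishes with $Y=y$ with probability exactly $E(y)$.

Each $\kappa_i$ is guarded, so it has at most $t$ nonzero entries. With sorted tables and cumulative sums, a run costs $O(n^2\log t)$. Let $\widetilde E(y)$ be the frequency of $y$ in $R=\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$ runs.

Order the outcomes linearly, including the aborted outcome. The empirical distribution function of $R$ independent draws is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2R\eta^2}$ (Massart, 1990). Each point mass is a difference of two values of this function, so $\eta=\varepsilon/2$ gives the claim. ∎

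## 4 A Matching Lower Bound

Algorithm 1 reduces evaluation to a sum-product over $H$. Its tables are special, since they are built from conditional probabilities of one data set. We now show that this structure never lowers the exponent.

Fix a guarded product $E$ with factor hypergraph $H$. We work on a word RAM with logarithmic word length, and domain sizes may grow with the input. Consider two problems.

- $\mathrm{Eval}_c(E)$: given $t$ rows and values for the free variables, compute the plug-in value within relative error $t^{-c}$.
- $\mathrm{Count}(H)$: given one relation for each edge of $H$, with $N$ tuples in total, compute the size of their join.

*Near-linear* means linear up to polylogarithmic factors. Constants may depend on $E$ and $c$.

**Theorem 6 (equivalence with join counting).** For every guarded product $E$, and hence for every ID estimand, there are deterministic near-linear time reductions as follows.

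(a) For every $c>0$, $\mathrm{Eval}_c(E)$ reduces to polylogarithmically many instances of $\mathrm{Count}(H)$ of size $O(t)$.

(b) For some $c>0$, $\mathrm{Count}(H)$ reduces to polylogarithmically many instances of $\mathrm{Eval}_c(E)$ with $O(N)$ rows.

**Proof.** By Lemma 1, each row vector arises from $\mathbf 1$ by a constant number of entrywise products, entrywise ratios and operators $\Gamma_U$. Its entries therefore lie between $t^{-O(1)}$ and $t^{O(1)}$, and the plug-in value is at most $t^{O(1)}$. No subtraction occurs. Floating-point arithmetic with $O(\log t)$ bits thus computes the entries to any prescribed inverse-polynomial relative error in near-linear time.

**(a)** Approximate the entries of the tables $f_j$ of Algorithm 1 by fixed-point numbers with $O(\log t)$ bits, within relative error $t^{-c}/(2m)$. All entries are nonnegative, so $\sum_W\prod_jf_j$ changes by relative error at most $t^{-c}$. Splitting by binary digits writes each table as a linear combination of $O(\log t)$ indicator functions of relations. Expanding the product gives $O(\log^mt)$ join counts.

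**(b)** Let $\Phi\le N^{|W|}$ be the required count.

*Step 1: reducing the hypergraph.* View the relations as $0/1$ tables and apply the standard reduction rules of Yu and Özsoyoğlu (1979). If one edge is contained in another, multiply its table into the larger one. If a vertex lies in only one edge, sum it out. Neither rule changes $\Phi$ or increases the number of nonzero entries, and all entries remain integers at most $N^{|W|}$. If no vertex remains, or some table is identically zero, then $\Phi$ is known.

Otherwise let $W^*$ be the remaining vertex set and $\mathcal E$ the remaining edge set, and put $p=|\mathcal E|$. Throughout the process, every current edge is the restriction of some $F_j$ to the current vertices, and every such restriction lies in a current edge. At the end, therefore:

- $\mathcal E$ consists of the distinct maximal sets among the $F_j\cap W^*$;
- every vertex of $W^*$ lies in at least two edges;
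- $\Phi=\sum_u\prod_{e\in\mathcal E}g_e(u_e)$, where $g_e$ is the remaining table on $e$.

Let $R_e$ be the support of $g_e$.

*Step 2: the data sets.* For each $v\in W^*$, choose nonzero vectors $\lambda_{e,v}\in\mathbb F_2^2$, one for each edge $e\ni v$, whose sum is zero. To do so, use equal pairs, together with the three distinct nonzero vectors when the degree of $v$ is odd. For $z\in(\mathbb F_2^2)^{W^*}$, put

$$\chi_e(z)=(-1)^{\sum_{v\in e}\lambda_{e,v}\cdot z_v}.$$

Then $\prod_e\chi_e(z)=1$ for all $z$. Also, if $e\not\subseteq U$, then $\chi_e$ takes each sign on half of the vectors $z$ with any prescribed $z_U$.

For $r\in R_e$, let $\bar r$ extend $r$ to $W^*$ by a new symbol $\bot$. A *signing* $s$ is a family of maps $s_e:R_e\to\{-1,1\}$. The data set $\mathcal D_s$ has one row for each triple $(e,r,z)$ with

$$r\in R_e\qquad\text{and}\qquad\chi_e(z)=s_e(r).$$

This row has the entry $(\bar r_v,z_v)$ in each column $v\in W^*$, and $0$ in all other columns. We call $(e,r)$ its *type*. Fix all free variables of $E$ to $0$, and let $\Psi(s)$ be the plug-in value on $\mathcal D_s$.

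There are $O(N)$ rows. Before calling $\mathrm{Eval}_c$, we repeat all rows equally often so that $N\le t=O(N)$. This changes no empirical probability.

*Step 3: the signs do not affect the row vectors.* We claim that, for every guarded $K$, the entry $[K](d)$ depends only on the type of $d$, through a function that is the same for all $s$.

Fix a row $(e,r,z)$ and a set $U$ of columns. We may assume $U\subseteq W^*$, because the other columns are constant. Count the rows of type $(e',r')$ that agree with the fixed row on $U$.

- If $\bar r_U\ne\bar r'_U$, there are none.
- If $\bar r_U=\bar r'_U$ and $e'\not\subseteq U$, there are $\frac12\,4^{|W^*\setminus U|}$.
- If $\bar r_U=\bar r'_U$ and $e'\subseteq U$, then $\bar r$ has no $\bot$ on $e'$. So $e'\subseteq e$, and maximality gives $(e',r')=(e,r)$. Every extension of $z_U$ then satisfies the sign condition, and there are $4^{|W^*\setminus U|}$ rows.

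In each case the count is independent of $z$ and $s$. Hence $\Gamma_U$ preserves the class of vectors that depend only on the type and not on $s$. This class contains $\mathbf 1$ and is closed under entrywise products and ratios. Lemma 1 now proves the claim.

*Step 4: isolating the join.* By Lemma 1, the variables in $W\setminus W^*$ contribute to the outer sum only through the value $0$. Write an assignment to $W^*$ as $(u,z)$. Assign each $K_j$ to an edge containing $F_j\cap W^*$, and let $\Pi_e(u,z)$ be the product of the factors assigned to $e$.

At least one of these factors has $F_j\cap W^*=e$. So $\Pi_e(u,z)$ is nonzero exactly when $(u,z)$ agrees with a row on $e$. By Step 3, its value is then determined by the type of that row. There are two cases.

- Suppose that $u_e$ contains $\bot$. A type $(e',r')$ with $\bar r'_e=u_e$ has $e'\ne e$, so $e'\not\subseteq e$. Such a type, if it exists, has rows with every value of $z_e$. Thus $\Pi_e(u,z)$ is independent of $z$ and $s$.
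- Suppose that $u_e$ contains no $\bot$. The only possible type is $(e,u_e)$. Thus $\Pi_e(u,z)=0$ if $u_e\notin R_e$. If $u_e\in R_e$, then $\Pi_e(u,z)$ is a positive number, independent of $z$ and $s$, times $\frac12\big(1+s_e(u_e)\chi_e(z)\big)$.

Extending $s_e$ by zero outside $R_e$, we obtain in both cases

$$\Pi_e(u,z)=\alpha_e(u_e)+\beta_e(u_e)\,s_e(u_e)\,\chi_e(z). \tag{7}$$

Here $\alpha_e$ and $\beta_e$ do not depend on $s$, and $\beta_e$ is positive on $R_e$ and zero elsewhere.

For $\sigma\in\{-1,1\}^{\mathcal E}$, let $\sigma s$ be the signing $(\sigma_es_e)_e$. Expand $\Psi(\sigma s)=\sum_{u,z}\prod_e\Pi_e$ using (7), multiply by $\prod_e\sigma_e$, and average over $\sigma$. Only the product of all the second summands survives. Since $\prod_e\chi_e=1$,

$$\Lambda(s):=\frac{1}{2^p\,4^{|W^*|}}\sum_\sigma\Big(\prod_e\sigma_e\Big)\Psi(\sigma s)=\sum_u\prod_e\beta_e(u_e)s_e(u_e). \tag{8}$$

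*Step 5: cancelling the weights.* The number $\beta_e(r)$ is half the product of the row-vector entries of the factors assigned to $e$, at any row of type $(e,r)$. We can therefore approximate all these numbers from one data set $\mathcal D_s$ in near-linear time. Each ratio $g_e(r)/\beta_e(r)$ lies between $N^{-O(1)}$ and $N^{O(1)}$.

Every number in $[-2^a,2^a]$ is within $2^{a-B}$ of a sum $\sum_{b=1}^B\pm2^{a-b}$, found by choosing each sign to match the current remainder. Put $\eta=1/(8pN^{|W|})$. For suitable $a,B=O(\log N)$, we can thus compute maps $s_e^1,\dots,s_e^B:R_e\to\{-1,1\}$ such that

$$\phi_e=\sum_{b=1}^B2^{a-b}s_e^b\qquad\text{satisfies}\qquad|\beta_e\phi_e-g_e|\le\eta\,g_e.$$

The right side of (8) is linear in each $s_e$, so

$$\sum_{(b_e)\in\{1,\dots,B\}^{\mathcal E}}\Big(\prod_e2^{a-b_e}\Big)\Lambda\big((s_e^{b_e})_e\big)=\sum_u\prod_e\beta_e(u_e)\phi_e(u_e). \tag{9}$$

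The right side of (9) differs from $\Phi$ by at most $((1+\eta)^p-1)\Phi\le2p\eta\Phi\le\frac14$.

The left side is a linear combination of $(2B)^p$ plug-in values. These values and their coefficients are bounded in magnitude by $N^{O(1)}$. For a large enough constant $c$, computing each value within relative error $t^{-c}\le N^{-c}$ adds a total error below $\frac14$. Rounding to the nearest integer gives $\Phi$. ∎

**Corollary 1 (optimal exponent).** Fix a diagram, an identifiable query and $\gamma\ge1$. The ID estimand can be evaluated to every fixed inverse-polynomial relative error in time $t^{\gamma+o(1)}$ if and only if $\mathrm{Count}(H)$ can be solved in time $N^{\gamma+o(1)}$.

In particular, the optimal exponent is unaffected by the topological order and by pruning.

## 5 Benchmarks

### 5.1 The semi-Markovian benchmarks

We compute $H$ for the three semi-Markovian benchmarks of Dechter et al., using their variable numbers. The results are analytical, and we report no experiments.

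**Chain.** The scope of the factor containing the outcome includes all of $W$. So $H$ is acyclic and evaluation is near-linear, in agreement with their bound.

**Diamond.** For $P(V_{16}\mid do(V_0,V_4))$ we have $W=\{5,\dots,15\}$. The maximal edges are $\{5,6,7,8\}$, $W\setminus\{6,10\}$ and $\{9,10,11,12\}$. In this order they form a tree decomposition, so each plug-in value takes near-linear time. Their reported width is 2. Note that our acyclicity relies on fixing $V_0$.

**Cone-cloud.** For $P(V_0\mid do(V_4,V_{10},V_{14}))$, put $A=\{1,3,6\}$, $B=\{2,5,9\}$ and $C=\{11,12,13\}$. The maximal edges are

$$A\cup B\cup\{7,8\},\qquad A\cup C\cup\{7,8\},\qquad B\cup C\cup\{7,8\}.$$

The hypertree width is 2 even after fixing values. Weight $\frac12$ on each of these edges covers $W$, so Theorem 4 lowers the exponent from $2$ to $3/2$.

Moreover, $\mathrm{Count}(H)$ is equivalent to counting triangles in a tripartite graph with $O(N)$ edges. In one direction, absorb the smaller relations and take as vertices the assignments to $A$, $B$ and $C$, each tagged with $(v_7,v_8)$. In the other, hold $V_7$ and $V_8$ constant and use projections for the smaller relations. By Corollary 1, the optimal exponent of this estimand is exactly that of sparse triangle counting, which is below $1.41$ (Alon et al., 1997).

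### 5.2 Unbounded gaps

**Depth.** The family in Example 3.5(b) of Lodato et al. (2026) has $n=2q+1$ variables and $q-1$ nested ratios, and every variable except the outcome is intervened on. The bound of Theorem 2 is at least $t^{q}=t^{(n-1)/2}$. Here $m=1$ and $W=\emptyset$, so Algorithm 1 processes the data in $O(n^2t)$ operations.

**Width.** Given a hypergraph without isolated vertices, create a root variable for each vertex and a root treatment $X$. For each edge, create an outcome whose parents are $X$ and the vertices of that edge. The factor hypergraph is the given one together with singleton edges.

Apply this to the example of Grohe and Marx (2014). Its vertices are the $q$-subsets of $\{1,\dots,2q\}$, and its $i$-th edge consists of the subsets containing $i$. Weight $1/q$ on each edge gives $fhw\le2$. Each vertex shares an edge with all the others except its complement. Since treewidth is at least minimum degree, every tree decomposition has a cluster missing at most one vertex. Any $q-1$ factor scopes miss at least two vertices. Thus Theorem 2 gives an exponent of at least $q$, while ours is at most 2.

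**Exact evaluation.** Theorem 5 cannot be made exact in polynomial time unless #P has polynomial-time algorithms. Apply the last construction to a graph with $r$ vertices. Index the rows by $z\in\mathbb F_2^b$, where $r<2^b\le2r$, and give the vertex variables distinct nonzero linear forms in $z$. Set $X=0$, and let each outcome be the OR of its two vertex parents. The vertex variables are uniform and pairwise independent. The plug-in value at $X=0$ with all outcomes equal to 1 is therefore $2^{-r}$ times the number of vertex covers, which is #P-hard to compute (Valiant, 1979).

## 6 Conclusion

The nested ratios produced by ID add only linear cost to plug-in evaluation. The remaining cost is that of counting a join over the factor hypergraph, and for every diagram and query this cost is necessary at high precision. For other estimands, Theorem 3 gives the best exponent expressible through the level widths alone, and refines it fractionally.

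The lower bound concerns a given estimand on worst-case data, with growing domains and with unseen configurations assigned the value zero. Another estimand for the same query may be cheaper. Our guarantees also concern the computation of the plug-in value and say nothing about its statistical error. Choosing an estimand that balances the two remains open.
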